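\documentclass[letterpaper, 10 pt, journal]{IEEEtran}
\usepackage{amsmath, amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}
\newenvironment{assum}[1]{\par\smallskip\noindent A#1.~\itshape}{\par\smallskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\av}[1]{\left\langle #1 \right\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Consistent Estimators for Generic Planar Vessel Models in Unmeasured Wind and Current, Using Fixed-Sign Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Water and air contribute terms of the same form to the second-order modulus model of a surface vessel, and earlier estimators need a flow sensor to tell these terms apart. It is shown that generic planar models need no such sensor, provided that the signals are bounded, the data are informative and the relative velocities keep their signs on the samples used. Two explicit estimators are given, both strongly consistent with errors of order $N^{-1/2}$. The first assumes white stationary flows, open-loop operation and a measured heading. The second recovers all second-order coefficients in closed loop, for colored, non-stationary and mutually dependent flows. It assumes full actuation, white additive noise and a small random probing signal. In the latter setting, under two rank conditions on the model, the media can be separated exactly when their quadratic force laws are not related by a sign and a linear change of the velocity. The model conditions are verified for a published ship model.
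\end{abstract}

\section{Introduction}
A physically structured vessel model is useful because its parts have meanings of their own. The hydrodynamic part describes the hull and the aerodynamic part describes the superstructure. Both must be known in order to predict the motion in other weather than that of the sea trial.

For a body that moves through two media, the force balance has the form
\begin{align} \label{eq:balance}
M\dot{x} = F_{\text{water}}(x - x_c) + F_{\text{air}}(x - x_w) + \tau .
\end{align}
Here $x$ is the body-fixed velocity, $\tau$ is the actuator force, and $x_c$ and $x_w$ are the velocities of the current and the wind. The fluid forces are commonly described by second-order modulus functions \cite{fedyaevsky,fossen}. The two flows are then disturbances that enter inside nonlinearities of the same type. If neither is measured, a strong wind on a small superstructure looks much like a weak wind on a large one.

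Ljungberg and Enqvist developed instrumental variable (IV) estimators for such models \cite{le2019,le2020,le2022}, based on experiments in which the velocities do not change sign. In \cite{le2022}, one unmeasured flow is handled by treating its moments as nuisance parameters. For two flows, it is argued there that terms common to both media cannot be identified without further information, and the main theorem therefore assumes that one flow is measured. The question studied here is whether that information is already present in the motion of the vessel.

Several ideas from other areas are relevant. Polynomial regression with noisy regressors was solved by moment methods in \cite{hausman}. An unmeasured flow resembles a Berkson error, for which second moments of the output were used in \cite{huwang,wang}. A nonparametric solution for Berkson errors, based on independent errors and injective functions, is given in \cite{schennach}. Moments of random regression coefficients were recovered from moments of the output in \cite{hildreth,beran}, although their joint distribution is in general not identified when several equations share a regressor \cite{masten}. Correlating the output with orthogonal polynomials of a random input is classical \cite{lee}. Finally, a \emph{known} polynomial map can be decoupled through its Jacobians \cite{dreesen} or through Harrison's center \cite{harrison,fang}, and the last step of the main estimator below is an application of the center. These results do not separate the terms of \eqref{eq:balance}. A planar vessel has five relative velocities but only three outputs, and the map between them is unknown. Moreover, wind drives currents, so the independence used in blind source separation \cite{comon} is not available.

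This work shows that the sensor can generically be removed. For white stationary flows in open loop, one additional IV fit, applied to the squared residuals, gives the mean wind and the mean current as the roots of a complex quadratic equation (Theorem~\ref{thm:white}). The main result (Theorem~\ref{thm:main}) assumes no stochastic model of the flows. For a fully actuated vessel with a probing signal and white additive noise, it reconstructs a regression on the unmeasured velocities and then splits it between the media. Under two rank conditions on the model, there is exactly one obstruction to this split. Both theorems require bounded signals and informative data, and both keep the sign condition of \cite{le2022}, applied to each medium.

\section{Problem formulation and preliminaries}
The model class is the one used in \cite{le2022}.

\begin{definition}
A second-order modulus function of a vector $z$ is a vector-valued function whose entries are linear combinations of terms $z_i$, $|z_i|$, $z_iz_j$ and $z_i|z_j|$.
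\end{definition}

Split the state as $x = (\nu, r) \in \R^n$, where $\nu \in \R^p$ holds the translational velocities and $r$ holds the states that the flows do not shift, such as angular rates. Consider the system
\begin{subequations} \label{eq:system}
\begin{align}
x(k+1) &= Ax(k) + f_0\big(r(k),u(k)\big) + w(k) \nonumber \\
&\quad + \sum_{i=1}^2 f_i\big(q_i(k), r(k), u(k)\big), \\
q_i(k) &= \nu(k) + \delta_i(k), \\
y(k) &= x(k) + e(k).
\end{align}
\end{subequations}
The input $u$ and the output $y$ are known. The flow disturbances $\delta_1$ and $\delta_2$, the process noise $w$ and the measurement noise $e$ are unknown. The matrix $A$ is known, and equals $I$ after an Euler discretization. The user also forms an instrument vector $Z(k)$. The following three assumptions are used throughout.

\begin{assum}{1}
$f_0$, $f_1$ and $f_2$ are second-order modulus functions. All terms that contain no entry of $q_1$ or $q_2$ are placed in $f_0$.
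\end{assum}

\begin{assum}{2}
All signals, including $Z(k)$, are bounded by a deterministic constant.
\end{assum}

\begin{assum}{3}
The first entry $\chi(k)$ of $Z(k)$ is $0$ or $1$, and $Z(k)=0$ if $\chi(k)=0$. Almost surely, $\liminf_N N^{-1}\sum_{k\le N}\chi(k) > 0$. Each argument of a modulus has one fixed sign on all selected samples, that is, on those with $\chi(k)=1$.
\end{assum}

A3 does not require the vessel to be faster than the wind. In strong wind, it can be met by selecting a sector of headings. On the selected samples, each $f_i$ agrees with a polynomial of degree at most two. From now on $f_i$ denotes this polynomial, and its coefficients are what is estimated. They equal the modulus parameters up to the signs in A3, unless two regressors coincide under these signs. Since \eqref{eq:system} is symmetric in the media, all results hold up to an exchange of the labels $1$ and $2$.

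\subsection{Sample averages}
The average over the selected samples is written
\begin{align*}
\av{X} = \frac{\sum_{k \le N} \chi(k) X(k)}{\sum_{k \le N} \chi(k)} .
\end{align*}
The notation $\hat a \approx a$ means that $\hat a - a$ tends to zero almost surely and is $O_p(N^{-1/2})$. For polynomials, this is meant coefficient by coefficient. A matrix depending on $N$ has \emph{uniformly full column rank} if, almost surely, it is eventually injective with smallest singular value bounded away from zero.

\begin{lemma} \label{lem:average}
Let $\chi(k)X(k)$ be bounded, have zero mean and be uncorrelated beyond a fixed lag. Then $\av{X} \approx 0$ under A3.
\end{lemma}

\begin{IEEEproof}
The sum of $N$ terms has second moment $O(N)$, which gives the rate. The Chebyshev inequality and the Borel--Cantelli lemma give almost sure convergence along $N=j^2$, and boundedness extends it to all $N$. The denominator is controlled by A3.
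\end{IEEEproof}

The IV fit of a signal $z$ on a regressor vector $\varphi$ is $\Theta^T\varphi$, where $\Theta$ is the least-squares solution of $\av{Z\varphi^T}\Theta = \av{Zz^T}$.

\subsection{Basic predictor}
Suppose that $\delta_i(k) = R(k)v_i(k)$, where $R(k)$ is a rotation and $v_i$ is white. The media enter the conditional mean of $x(k+1)$ through
\begin{align*}
E\{f_1(\nu + Rv_1,r,u)\} + E\{f_2(\nu + Rv_2,r,u)\}.
\end{align*}
Take $\kappa > 1$, and let $v_2'$ equal $v_2$ with probability $1/\kappa$ and $v_1$ otherwise. The expression is unchanged if $(f_1,f_2,v_2)$ is replaced by $(f_1 + (1-\kappa)f_2,\ \kappa f_2,\ v_2')$. Hence even the exact one-step predictor does not separate the media, in agreement with the discussion in \cite{le2022}. The missing information has to come from higher moments.

\subsection{Augmented predictor}
In the rest of this section, $p=2$ and the plane is identified with $\C$, so that $\nu = \nu_1 + \mathrm{i}\nu_2$. Let $\delta_i(k) = \rho(k)v_i(k)$, where $|\rho(k)|=1$ represents the heading, and let $y_\rho(k) = \rho(k) + e_\rho(k)$ be measured.

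\begin{assum}{4}
The processes $u$, $(v_1,v_2)$, $w$ and $(e,e_\rho)$ are mutually independent. The pairs $(v_1(k),v_2(k))$ are independent over time and identically distributed. The processes $w$ and $(e,e_\rho)$ are strictly stationary and $\ell$-dependent for some $\ell\ge0$, and the latter has zero mean. The values $x(k)$ and $\rho(k)$ are determined by the inputs and process disturbances before time $k$. The vector $Z(k)$ is a function of the input sequence and of the measurements up to time $k-\ell-1$.
\end{assum}

No distribution is assumed to be known, and $v_1(k)$ may depend on $v_2(k)$. Put $\zeta = (x,u)$ and $\tilde\zeta = (y,u)$. Let $\mathcal{P}_m$ be the real span of the real and imaginary parts of the monomials $\zeta^\beta\rho^j$ with $|\beta|\le 2$, $j \ge 0$ and $|\beta|+j\le m$. Let the vector $\varphi_m$ be a basis of $\mathcal{P}_m$. With $\partial = \frac12(\partial/\partial\nu_1 - \mathrm{i}\,\partial/\partial\nu_2)$, define
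\begin{align*}
g_i = \partial f_i, \qquad \mu_i = \partial^2 f_i \in \C^n, \qquad \alpha_i = E\{v_i\}.
\end{align*}

\begin{assum}{5}
$\langle Z\varphi_4(\tilde\zeta,y_\rho)^T\rangle$ has uniformly full column rank.
\end{assum}

\begin{assum}{6}
The vectors $\mu_1$ and $\mu_2$ are linearly independent over $\C$. Moreover, $\alpha_1\neq\alpha_2$ and $E\{(v_2-v_1)^2\} \neq 0$.
\end{assum}

The square in A6 is complex. The conditions on the flows hold if $v_2-v_1$ has a nonzero mean and its fluctuation is either isotropic or smaller than that mean in the root-mean-square sense.

The estimator is defined as follows. First, compute the IV fit of $z(k) = y(k+1)-Ay(k)$ on $\varphi_2(\tilde\zeta(k),y_\rho(k))$, and write the fitted polynomial as
\begin{align} \label{eq:firstfit}
f(\zeta) + 2\re\{\rho\, h(\zeta)\} + \re\{\rho^2 m\} + \text{const},
\end{align}
with $f(0)=0$. Second, compute the IV fit of the outer products of the residuals on $\varphi_4(\tilde\zeta(k),y_\rho(k))$. Express it in $\nu,\bar\nu,\rho,\bar\rho,r,u$, and let $\Gamma \in \C^{n\times n}$ be the coefficient of $\rho^2\nu^2$. Third, form
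\begin{align*}
M = \begin{bmatrix}\partial^2 f & \partial h\end{bmatrix}, \quad W = M^\dagger\Gamma (M^{\dagger})^T, \quad \gamma = M^\dagger m,
\end{align*}
where $\dagger$ is the pseudoinverse and $T$ does not conjugate. Let $\hat\alpha_1$ and $\hat\alpha_2$ be the roots of
\begin{align} \label{eq:roots}
(1+W_{22})\alpha^2 + (2W_{12}-\gamma_2)\alpha + W_{11}-\gamma_1 = 0 .
\end{align}
Finally, put $\hat f_0(r,u) = f(0,r,u)$ and
\begin{subequations} \label{eq:recover}
\begin{align}
\hat g_1 &= \frac{h-\hat\alpha_2\,\partial f}{\hat\alpha_1-\hat\alpha_2}, \qquad \hat g_2 = \partial f - \hat g_1, \\
\hat f_i(\nu,r,u) &= 2\re\int_0^1 \nu\,\hat g_i(\tau\nu,r,u)\,d\tau .
\end{align}
\end{subequations}

\begin{theorem} \label{thm:white}
Under A1--A6, $\hat f_i \approx f_i$ for $i=0,1,2$ and $\hat\alpha_i\approx\alpha_i$ for $i=1,2$.
\end{theorem}

\begin{IEEEproof}
The limits of the two fits are determined first. Define
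\begin{align*}
(\mathcal{N}P)(\zeta,\rho) = E\{P(\zeta+(e,0),\rho+e_\rho)\}
\end{align*}
for fixed $(\zeta,\rho)$. Since the noise has zero mean, $\mathcal{N}-I$ maps $\mathcal{P}_m$ into $\mathcal{P}_{m-2}$. Thus $\mathcal{N}$ is invertible on $\mathcal{P}_m$, and its inverse preserves the terms of degrees $m$ and $m-1$. Below, a real polynomial in $(\zeta,\rho,\bar\rho)$ is reduced to a member of $\mathcal{P}_m$ by using $\rho\bar\rho=1$.

On the selected samples, $z(k) = G + w(k) + e(k+1) - Ae(k)$, where $G = f_0+\sum_i f_i(\nu+\rho v_i,r,u)$. Taylor's formula reads
\begin{align*}
f_i(\nu+\delta) = f_i + 2\re\{\delta g_i\} + \re\{\delta^2\mu_i\} + |\delta|^2\partial\bar\partial f_i .
\end{align*}
Hence the mean $G_0$ of $G$ over $(v_1,v_2)$ has the form \eqref{eq:firstfit} with
\begin{align} \label{eq:limits}
f = \sum_{i=0}^2 f_i, \quad h = \sum_{i=1}^2\alpha_ig_i, \quad m = \sum_{i=1}^2E\{v_i^2\}\mu_i .
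\end{align}
The same holds for $P = \mathcal{N}^{-1}G_0 + E\{w\}$, which differs from $G_0$ by a constant. The residual of $P$ is
\begin{align*}
\epsilon(k) = z(k) - P(\tilde\zeta(k),y_\rho(k)) = D + w(k) - E\{w\}.
\end{align*}
Here $D$ is a polynomial in $\zeta(k)$, $\rho(k)$, $\bar\rho(k)$ and the real coordinates of $\omega(k) = (v_1(k),v_2(k),e(k),e(k+1),e_\rho(k))$, and its mean $E_\omega D$ over $\omega$ is zero.

In $(\zeta,\rho,\bar\rho)$, the degree of $D$ is at most two. Its terms of degree two are those of $G-G_0$, because a shift of the arguments of $P$ only changes lower terms. In particular, $D$ has no term quadratic in $\zeta$, and its coefficient of $\rho\nu$ is $\sum_i(v_i-\alpha_i)\mu_i$. The matrix
\begin{align*}
P' = \mathcal{N}^{-1}E_\omega\{DD^T\} + \operatorname{Cov}(w)
\end{align*}
therefore has entries in $\mathcal{P}_4$, and its coefficient of $\rho^2\nu^2$ is
\begin{align} \label{eq:gamma}
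\Gamma = \sum_{i,j}C_{ij}\mu_i\mu_j^T, \quad C_{ij} = E\{(v_i-\alpha_i)(v_j-\alpha_j)\}.
\end{align}

Next, $\omega$ can be averaged out of the IV equations. Each term in them is a product $\pi\phi\phi'$. Here $\pi$ is an entry of $Z(k)$ times a monomial in $(\zeta,\rho,\bar\rho,w)$ at time $k$, $\phi$ is a monomial in the flows and $\phi'$ is a monomial in the measurement noises in $\omega(k)$. Write
\begin{align*}
\pi(\phi\phi'-E\phi\, E\phi') = \pi\phi'(\phi-E\phi) + \pi E\phi\,(\phi'-E\phi').
\end{align*}
By A4, the first term has zero mean given all of $u,w,e,e_\rho$ and the flows before time $k$. The second has zero mean given all of $u,v_1,v_2,w$ and the measurement noise up to time $k-\ell-1$. Each term is thus uncorrelated beyond lag $\ell+1$, and Lemma~\ref{lem:average} applies. It also applies to $Z(k)$ times a centered polynomial in $w(k)$, by conditioning on all other processes and on $w$ up to time $k-\ell-1$. Consequently, for every entry $Z_l$ of $Z$,
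\begin{align*}
\av{Z_l\,\epsilon}\approx0, \qquad \langle Z_l(\epsilon\epsilon^T-P'(\tilde\zeta,y_\rho))\rangle\approx0 .
\end{align*}
By A5, the first fit is $\approx P$. By A2, the computed residuals then differ from $\epsilon(k)$ by $\approx 0$, uniformly in $k$, and so the second fit is $\approx P'$.

It remains to insert \eqref{eq:limits} and \eqref{eq:gamma} in the algebraic steps. Let $V$ be the matrix with rows $(1,\alpha_1)$ and $(1,\alpha_2)$. Then $M = [\mu_1\ \mu_2]V$, which has rank two by A6. It follows that $C = VWV^T$ and $(V\gamma)_i = E\{v_i^2\} = \alpha_i^2+C_{ii}$. In other words,
\begin{align*}
\gamma_1+\gamma_2\alpha_i = \alpha_i^2 + W_{11}+2W_{12}\alpha_i+W_{22}\alpha_i^2,
\end{align*}
so both $\alpha_1$ and $\alpha_2$ solve \eqref{eq:roots}. The second row of $V^{-1}$ is $(-1,1)/(\alpha_2-\alpha_1)$, which gives
\begin{align*}
1+W_{22} = \frac{E\{(v_2-v_1)^2\}}{(\alpha_2-\alpha_1)^2}\neq0 .
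\end{align*}
Thus $\alpha_1$ and $\alpha_2$ are the two simple roots. Since $\partial f = g_1+g_2$ and $f_i(0,r,u)=0$, \eqref{eq:recover} returns $g_i$ and $f_i$. All these operations are smooth near the exact values, and therefore preserve the relation $\approx$.
\end{IEEEproof}

\begin{remark}
The input may enter nonlinearly, and neither full actuation nor a probing signal is assumed. Constant flows are included. Assumption A5 only involves measured signals.
\end{remark}

\section{Arbitrary non-additive disturbances}
Real winds and currents are neither white nor stationary, and they become correlated with the state on which they act. In this section, $p$ is arbitrary, no heading measurement is required and no stochastic model is imposed on the flows. Assumptions A4--A6 are dropped, and the experiment is arranged as follows.

\begin{assum}{7}
The input enters only through $f_0(r,u)=f_0(r)+Bu$, where $B\in\R^{n\times n}$ is unknown and invertible. It contains a known additive probing signal $\eta(k)$, which is uniformly distributed on $[-\eta_0,\eta_0]^n$ for some $\eta_0>0$.
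\end{assum}

\begin{assum}{8}
There is a filtration $(\mathcal{F}_k)$ such that $x(k)-B\eta(k-1)$, $\delta_1(k)$, $\delta_2(k)$ and $Z(k)$ are $\mathcal{F}_k$-measurable. The triple $(\eta(k-1),e(k),w(k))$ is $\mathcal{F}_{k+1}$-measurable and independent of $\mathcal{F}_k$, and $\eta(k-1)$ is independent of $(e(k),w(k))$. Moreover, $E\{e(k)\}=0$ and $E\{w(k)\}=\bar w$ is an unknown constant.
\end{assum}

The amplitude $\eta_0$ can be arbitrarily small, and the rest of the input can come from any causal controller. The flows may depend on each other and on the earlier motion, but not on the latest probing sample or on present and future noise.

\subsection{Identifiability and informativity discussion}
If the flows coincide, only $f_1+f_2$ affects the data. Informativity is therefore a property of the difference $d(k)=\delta_2(k)-\delta_1(k)$. Let $\phi(d)$ be the vector of monomials in $d$ of degree at most two.

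\begin{assum}{9}
The matrices $\av{Z\,[1\ \ d^T]}$ and $\av{\phi(d)\phi(d)^T}$ have uniformly full column rank.
\end{assum}

The first condition asks for instruments that are correlated with $d$, and the second that $d$ does not concentrate on a quadric. For example, let $p=2$, $\chi\equiv1$ and $\delta_i=Rv_i$, where $R$ runs periodically through at least three headings whose sines and cosines are included in $Z$. Then A9 holds if $v_2-v_1$ is stationary and mixing, with a density and a nonzero mean.

To state the conditions on the model, collect the relative velocities in $\xi=(q_1,q_2,r)\in\R^{n+p}$ and put
\begin{align*}
F(\xi) &= f_0(r)+f_1(q_1,r)+f_2(q_2,r), \\
\Delta(\nu,r) &= (\nu,\nu,r).
\end{align*}
A change $s$ of the state changes $\xi$ by $\Delta s$. Let $F^{(2)}$ be the homogeneous quadratic part of $F$, let $D$ denote the Jacobian, and define, for $t,s\in\R^n$,
\begin{align*}
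Q(s) &= F^{(2)}(\Delta s), \qquad J(\xi) = DF^{(2)}(\xi)\Delta, \\
\lambda(t,s) &= \nabla^2(t^TF)\,\Delta s \in \R^{n+p}.
\end{align*}
The map $J$ is linear, and
\begin{align} \label{eq:J}
t^TJ(\xi)s=\lambda(t,s)^T\xi, \qquad J(\Delta a)=DQ(a).
\end{align}
Finally, let $H_i(q)$ be the homogeneous quadratic part of $f_i(q,0)$, and let $S_i(t)=\nabla^2(t^TH_i)$.

\begin{assum}{10}
(i) The polynomials $t_j\lambda(t,s)^\beta$, with $j=1,\dots,n$ and $|\beta|\le4$, are linearly independent. (ii) For $i=1,2$, the entries of $H_i$ span all quadratic forms on $\R^p$.
\end{assum}

Both parts are rank conditions on the coefficients of the model, and they do not involve the disturbances. Part (i) implies that $J$ is injective, and it is preserved when $\lambda$ is multiplied by an invertible matrix. Section~\ref{sec:ship} shows that A10 holds for generic planar vessels. The remaining obstruction is the following.

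\begin{definition}
The two media are \emph{similar} if $H_2(q)=\pm H_1(Gq)$ for all $q$, for one choice of sign and some invertible matrix $G$.
\end{definition}

\begin{lemma} \label{lem:center}
Under A10(ii), the media are not similar if and only if every $X\in\R^{2p\times2p}$ that makes $\diag(S_1(t),S_2(t))X$ symmetric for all $t$ has the form $\diag(\kappa_1I,\kappa_2I)$.
\end{lemma}

\begin{IEEEproof}
In terms of $p\times p$ blocks, the requirement is that $S_1(t)X_{11}$ and $S_2(t)X_{22}$ are symmetric and that
\begin{align} \label{eq:offdiag}
S_1(t)X_{12}=X_{21}^TS_2(t).
\end{align}
By A10(ii), each $S_i(t)$ runs through all symmetric matrices. If $SY$ is symmetric for every symmetric $S$, then $Y$ is symmetric and commutes with all symmetric matrices, so it is a multiple of $I$. This applies to $X_{11}$ and $X_{22}$.

Suppose that $X_{12}a\neq0$ for some $a$. Then $S_1(t)X_{12}a$ runs through $\R^p$, and \eqref{eq:offdiag} shows that $X_{21}$ is invertible. By transposition, $X_{21}\ne0$ implies that $X_{12}$ is invertible. The two blocks are thus both zero or both invertible. In the latter case, $S_1(t)X_{12}X_{21}=X_{21}^TS_2(t)X_{21}$ is symmetric for all $t$, so $X_{12}X_{21}=\kappa I$ with $\kappa\ne0$. This means that $H_2(X_{21}q)=\kappa H_1(q)$, and the media are similar. Conversely, if $H_2(q)=\pm H_1(Gq)$, then $X_{12}=G$ and $X_{21}=\pm G^{-1}$ solve \eqref{eq:offdiag}.
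\end{IEEEproof}

One ambiguity is present for all models. A constant shift of $\delta_i$ can be absorbed by the first-order coefficients and $\bar w$. The quantity to be estimated is therefore the model expanded about the mean operating point,
\begin{align} \label{eq:target}
F_N(\xi)=F(\bar\xi+\xi)-F(\bar\xi), \qquad \bar\xi=\av{\xi_0},
\end{align}
where $\xi_0(k)=\xi(k)-\Delta B\eta(k-1)$. The second-order coefficients of $F_N$ are those of $f_0$, $f_1$ and $f_2$.

\subsection{Main result}
\begin{theorem} \label{thm:main}
Suppose that A1--A3 and A7--A10 hold.

(a) If the media are not similar, Steps 1--5 below use only $y$, $u$, $\eta$ and $Z$, and give estimates $\hat B\approx B$ and $\hat F_N\approx F_N$. In particular, every second-order coefficient of each medium is estimated strongly consistently, with error $O_p(N^{-1/2})$.

(b) If the media are similar and $\chi\equiv1$, there is a continuum of systems, with pairwise different $H_1$, that satisfy the same assumptions and generate identical data. No estimator is consistent for all of them.
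\end{theorem}

\begin{IEEEproof}
For part (a), Step 1 estimates finitely many averages. Steps 2--5 are described for the exact values of these averages, and the errors are treated afterwards.

\emph{Step 1: Response to the probing signal.} Put
\begin{align*}
\hat B=3\eta_0^{-2}\av{y(k)\eta(k-1)^T}.
\end{align*}
By A8 and Lemma~\ref{lem:average}, $\hat B\approx B$. Define
\begin{align*}
z(k)&=y(k+1)-Ay(k)-Bu(k),\\
\varepsilon(k)&=w(k)+e(k+1)-Ae(k),\\
b(k)&=F(\xi_0(k))+\varepsilon(k), \qquad J_k=DF(\xi_0(k))\Delta .
\end{align*}
On the selected samples,
\begin{align*}
z(k)=b(k)+J_ks+Q(s), \qquad s=B\eta(k-1).
\end{align*}
For $m\le4$, $(t^Tz(k))^m$ is thus a polynomial of degree at most eight in $\eta(k-1)$. Its coefficients are functions of $\xi_0(k)$ and $\varepsilon(k)$. By A8, $\eta(k-1)$ is independent of $\mathcal{F}_k$ and $\varepsilon(k)$ jointly.

Choose polynomials $\pi_\beta$ such that $E\{\pi_\beta(\eta)\eta^{\beta'}\}$ is one for $\beta=\beta'$ and zero otherwise, where $|\beta|,|\beta'|\le8$. They exist because $\eta$ has a density. The difference between $\pi_\beta(\eta(k-1))(t^Tz(k))^m$ and the coefficient of $\eta^\beta$, multiplied by $Z(k)$, has zero mean given $\mathcal{F}_k$ and is $\mathcal{F}_{k+2}$-measurable. Lemma~\ref{lem:average} gives
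\begin{multline} \label{eq:virtual}
\sum_\beta (B^{-1}s)^\beta\av{Z\,\pi_\beta(\eta(k-1))\,(t^Tz)^m} \\
\approx \av{Z\big(t^T[b+J_ks+Q(s)]\big)^m}
\end{multline}
as polynomials in $(t,s)$. By A2, this remains true when $\hat B$ replaces $B$ on the left, including in $z$.

The case $m=1$ provides $Q$ and $\bar J=\av{J_k}=DF(\bar\xi)\Delta$. Since $J_k-\bar J=J(\xi_0(k)-\bar\xi)$, it also provides
\begin{align} \label{eq:data1}
\av{Z_l\,J(\xi_0-\bar\xi)}
\end{align}
for every entry $Z_l$. Removing the known quantity $t^T[\bar Js+Q(s)]$ by the binomial theorem provides
\begin{align} \label{eq:data2}
\av{\big(t^Tb+\lambda(t,s)^T(\xi_0-\bar\xi)\big)^m}, \qquad m\le4 .
\end{align}

\emph{Step 2: Coordinates for the unmeasured velocities.} The range $\mathcal{J}$ of $J$ has dimension $n+p$. By \eqref{eq:J}, it contains the known $n$-dimensional space $\mathcal{J}_0=\{DQ(a):a\in\R^n\}$. Modulo the range of $\Delta$, the vector $\xi_0$ equals $(0,d,0)$. The orthogonal projections of the matrices \eqref{eq:data1} on $\mathcal{J}_0^\perp$ are therefore the images of the vectors $\av{Z_l(d-\av{d})}$ under a fixed injective linear map. By A9, they span $\mathcal{J}\cap\mathcal{J}_0^\perp$, and a singular value decomposition yields an orthonormal basis $U_1,\dots,U_p$ of this space.

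Write $U(c)=\sum_jc_jU_j$, and let $K$ be the unknown matrix with $J(Kc)=U(c)$. Partition its rows into $K_1$, $K_2$ and $K_r$, in the same way as $\xi$. The matrix $[\Delta\ K]$ is invertible, and hence so is $K_2-K_1$. Define $\vartheta(k)=(a(k),c(k))$ by
\begin{align} \label{eq:coordinates}
\xi_0(k)-\bar\xi=\Delta a(k)+Kc(k).
\end{align}
Then $d-\av{d}=(K_2-K_1)c$. The samples $\vartheta(k)$ are unknown, but $\av{Z\vartheta^T}$ is obtained by writing each matrix \eqref{eq:data1} in the form $DQ(a)+U(c)$.

\emph{Step 3: Moments of the coordinates.} In \eqref{eq:data2},
\begin{align*}
\lambda^T(\xi_0-\bar\xi)=t^T\big(DQ(a)+U(c)\big)s=\tilde\lambda^T\vartheta,
\end{align*}
where $\tilde\lambda=[\Delta\ K]^T\lambda$ is known through the middle expression. The parts of \eqref{eq:data2} of degrees $m$ and $m-1$ in $s$ are
\begin{gather*}
\sum_{|\beta|=m}\frac{m!}{\beta!}\,\tilde\lambda^\beta\av{\vartheta^\beta}, \\
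\sum_{j=1}^n\sum_{|\beta|=m-1}\frac{m!}{\beta!}\,t_j\tilde\lambda^\beta\av{b_j\vartheta^\beta}.
\end{gather*}
By A10(i), these are injective linear functions of the averages that they contain. Solving the linear systems gives $\av{\vartheta^\beta}$ for $|\beta|\le4$ and $\av{b\,\vartheta^\beta}$ for $|\beta|\le2$.

\emph{Step 4: Regression on the unmeasured coordinates.} With $\Psi(c)=F(\bar\xi+Kc)$, Taylor's formula gives
\begin{align} \label{eq:expansion}
F(\bar\xi+\Delta a+Kc)=\bar Ja+U(c)a+Q(a)+\Psi(c).
\end{align}
The samples therefore satisfy
\begin{align*}
b-\bar Ja-U(c)a-Q(a)=\Psi(c)+\bar w+(\varepsilon-\bar w).
\end{align*}
Consider the least-squares regression of the left-hand side on $\phi(c)$. Its normal equations contain only the averages found in Step 3. The vector $\phi(c)$ equals $\phi(d)$ times a matrix that is common to all samples and is bounded together with its inverse. By A9, the normal equations thus have uniformly full rank. Since $E\{\varepsilon(k)\mid\mathcal{F}_k\}=\bar w$, Lemma~\ref{lem:average} gives $\av{\phi(d)(\varepsilon-\bar w)^T}\approx0$. The solution is consequently $\approx\Psi+\bar w$. After its constant term is removed, \eqref{eq:expansion} provides
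\begin{align*}
\tilde F(a,c)=F_N(\Delta a+Kc).
\end{align*}

\emph{Step 5: Splitting between the media.} Write $a=(a_\nu,a_r)$, and let $y_r$ be the measurement of $r$. The difference between $y_r(k)$ and the last block of $\xi_0(k)$ has zero mean given $\mathcal{F}_k$. By \eqref{eq:coordinates} and Lemma~\ref{lem:average},
\begin{align*}
\av{Z(y_r-\av{y_r})^T}-\av{Za_r^T}\approx\av{Zc^T}K_r^T,
\end{align*}
which determines $K_r$ by A9. This provides the polynomial
\begin{align} \label{eq:mixed}
\tilde F\big((a_\nu,r-K_rc),c\big)=F_N\big(T(a_\nu,c),r\big),
\end{align}
where
\begin{align*}
T=\begin{bmatrix}I&K_1\\I&K_2\end{bmatrix}
\end{align*}
is invertible and still unknown. The Hessian of $t^T$ times \eqref{eq:mixed} with respect to $(a_\nu,c)$ is the known matrix $S(t)=T^T\diag(S_1(t),S_2(t))T$. Solve the linear equations
\begin{align} \label{eq:center}
S(t)X=X^TS(t), \qquad \tr X=0,
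\end{align}
where $t$ runs through a basis of $\R^n$. By Lemma~\ref{lem:center}, applied to $TXT^{-1}$, the solutions form a line. The normalization $\tr X^2=2p$ gives $X=\pm T^{-1}\diag(I,-I)T$. Take the plus sign, since the other sign only exchanges the labels. Because $T(q,0)=(q,q)$,
\begin{align*}
T^{-1}(q_1,q_2)=\tfrac12(I+X)(q_1,0)+\tfrac12(I-X)(q_2,0).
\end{align*}
Substituting this for $(a_\nu,c)$ in \eqref{eq:mixed} gives $F_N$.

\emph{Errors.} With estimated averages, the linear systems are solved by least squares. The $p$ leading singular vectors are used in Step 2, and the last right singular vector is used for \eqref{eq:center}. All exact averages are bounded by A2. In Step 2, the exact matrix has rank $p$, and by A9 its $p$th singular value stays away from zero. The computed basis therefore differs by $\approx0$ from some exact orthonormal basis, and it is with this basis that the later steps are compared.

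The exact bases form a compact set, and so do the corresponding matrices $K$ and $T$. The smallest nonzero singular values in Step 3 and in \eqref{eq:center} are hence bounded below. The same is true of $\tr X^2$ for a solution of unit norm. The remaining systems have uniformly full column rank by A9. Almost surely, each step is thus Lipschitz near the exact values, with a constant and a neighborhood size that do not depend on $N$ for large $N$. The exact result does not depend on the basis, so $\hat F_N\approx F_N$. This proves (a).

For part (b), let $H_2(q)=\sigma H_1(Gq)$ with $\sigma=\pm1$. For small $\tau$, put $\kappa=\sqrt{1-\sigma\tau^2}$. Expanding the squares shows that
\begin{multline} \label{eq:rotation}
H_1(q_1)+H_2(q_2)=H_1(\kappa q_1+\tau Gq_2) \\
+\sigma H_1(\kappa Gq_2-\sigma\tau q_1).
\end{multline}
Let $M_1=\kappa I+\tau G$ and $M_2=\kappa G-\sigma\tau I$, and define
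\begin{align*}
q_1'&=M_1^{-1}(\kappa q_1+\tau Gq_2), \\
q_2'&=M_2^{-1}(\kappa Gq_2-\sigma\tau q_1).
\end{align*}
This linear map is invertible for small $\tau$ and fixes every pair $(\nu,\nu)$. Hence $q_i'=\nu+\delta_i'$, where $(\delta_1',\delta_2')$ is the image of $(\delta_1,\delta_2)$. By \eqref{eq:rotation}, $H_1(q_1)+H_2(q_2)=H_1'(q_1')+H_2'(q_2')$ with $H_1'=H_1\circ M_1$ and $H_2'=\sigma H_1\circ M_2$. The other terms of $f_1+f_2$ are linear in $(q_1,q_2)$ for fixed $r$, so they also split into terms in $q_1'$ and terms in $q_2'$.

The result is a polynomial system of the form \eqref{eq:system} with the same trajectory and the same data. The assumptions are preserved, since $d$, $\lambda$ and the arguments of $H_i$ only undergo invertible linear maps. By A10(ii), $H_1\circ M_1$ determines $M_1$ up to sign. As $M_1=I+\tau G+O(\tau^2)$ is smooth in $\tau$, different small values of $\tau$ give different $H_1'$.
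\end{IEEEproof}

\begin{remark}
The individual flow samples are never estimated. The estimator only recovers the averages that the normal equations would contain if the flows had been measured. It needs no initial guess and no non-convex search.
\end{remark}

\begin{remark}
Part (b) concerns the model class A1, where no coefficient is known beforehand. Known coefficients, or the additional structure in A4, can make similar media separable.
\end{remark}

\section{Ship example} \label{sec:ship}
The model conditions are now verified for the surface vessel in \cite{le2022}. This will also show that they are generic.

\subsection{Ship modelling}
Here $n=3$, $p=2$ and $A=I$. Let $q_1=(u_r,v_r)$ and $q_2=(u_q,v_q)$ be the surge and sway speeds relative to the water and the air, and let $r$ be the yaw rate. Suppose that $u_r,v_r>0$ on the selected samples, and let $\epsilon_1$ and $\epsilon_2$ be the signs of $u_q$ and $v_q$. The entries of $F$ are then
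\begin{subequations} \label{eq:ship}
\begin{align}
F_1&=l_1u_r+\tfrac12a_1u_r^2+c_1v_rr+\tfrac12b_1u_q^2,\\
F_2&=l_2v_r+\tfrac12a_2v_r^2+c_0u_rr+c_2v_rr+\tfrac12b_2v_q^2,\\
F_3&=l_3r+a_3u_rv_r+\tfrac12a_4v_r^2+c_3v_rr+b_3u_qv_q .
\end{align}
\end{subequations}
Every aerodynamic term has a hydrodynamic counterpart. The values in Table~I of \cite{le2022} correspond to
\begin{align*}
(l_1,l_2,l_3)&=-(0.05,\ 0.2,\ 0.1),\\
(a_1,a_2,a_3,a_4)&=-(0.1,\ 0.4,\ 0.0015,\ 0.002),\\
(b_1,b_2,b_3)&=-(0.001\epsilon_1,\ 0.003\epsilon_2,\ 0.00003),\\
(c_0,c_1,c_2,c_3)&=(-0.65,\ 1,\ -0.1,\ -0.04),
\end{align*}
and $B=\diag(0.02,0.02,0.0003)$, which makes 17 parameters.

\subsection{Verification of the model conditions}
For \eqref{eq:ship} and $s=(s_\nu,s_3)$,
\begin{align*}
\lambda(t,s)=\big(S_1(t)s_\nu+s_3\gamma(t),\ \ S_2(t)s_\nu,\ \ \gamma(t)^Ts_\nu\big),
\end{align*}
where $\gamma(t)=(c_0t_2,\ c_1t_1+c_2t_2+c_3t_3)$ and
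\begin{align*}
S_1=\begin{bmatrix}a_1t_1&a_3t_3\\a_3t_3&a_2t_2+a_4t_3\end{bmatrix}, \quad
S_2=\begin{bmatrix}b_1t_1&b_3t_3\\b_3t_3&b_2t_2\end{bmatrix}.
\end{align*}
Assume that $c_0b_1b_2b_3\ne0$, and take $s_\nu=(\sigma,1)$. Then $S_2(t)s_\nu=0$ exactly when $t$ is a multiple of $t_\sigma=(1/b_1,\ \sigma^2/b_2,\ -\sigma/b_3)$. Define
\begin{align*}
P_1(\sigma)&=\gamma(t_\sigma)^Ts_\nu=\frac{c_0\sigma^3+c_2\sigma^2}{b_2}-\frac{c_3\sigma}{b_3}+\frac{c_1}{b_1},\\
P_2(\sigma)&=s_\nu^TS_1(t_\sigma)s_\nu=\Big(\frac{a_1}{b_1}+\frac{a_2}{b_2}-\frac{2a_3}{b_3}\Big)\sigma^2-\frac{a_4\sigma}{b_3}.
\end{align*}

\begin{lemma} \label{lem:ship}
If $P_1$ has three distinct complex roots, none of which is a root of $P_2$, then \eqref{eq:ship} satisfies A10(i).
\end{lemma}

\begin{IEEEproof}
Regard $\lambda$ as a map of $(t,\sigma,s_3)\in\C^5$ into $\C^5$. Let $\sigma$ be a root of $P_1$. It is nonzero because $P_2(0)=0$, and so $\gamma(t_\sigma)\neq0$. The row vector $s_\nu^T$ annihilates $\gamma(t_\sigma)$ but not $S_1(t_\sigma)s_\nu$, so these two vectors form a basis of $\C^2$. Choose $\omega\in\C^2$ parallel to none of the three vectors $\gamma(t_\sigma)$. For each root, there are then $\kappa\neq0$ and $s_3$ such that $\lambda=(\omega,0,0)$ at the point $(\kappa t_\sigma,\sigma,s_3)$.

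The differential of $\lambda$ is injective at these three points. Indeed, the block $S_2(t)s_\nu$ has rank two in $t$. A null vector is hence tangent to the zero set of this block, which has the coordinates $(\kappa,\sigma,s_3)$. On that set, the last block of $\lambda$ is $\kappa P_1(\sigma)$, and the root is simple, so $d\sigma=0$. The first block then gives $d\kappa\,S_1(t_\sigma)s_\nu+d(\kappa s_3)\,\gamma(t_\sigma)=0$, and thus $d\kappa=ds_3=0$.

The three vectors $t_\sigma$ are linearly independent, since they form a scaled Vandermonde matrix. By the inverse function theorem, every value of $\lambda$ near $(\omega,0,0)$ is attained with three linearly independent vectors $t$. Now suppose that $t^TY(\lambda(t,s))\equiv0$ for a polynomial vector $Y$. The identity extends to complex arguments, so $Y$ vanishes near $(\omega,0,0)$ and hence everywhere.
\end{IEEEproof}

\begin{corollary}
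For the parameter values above and all four choices of $(\epsilon_1,\epsilon_2)$, A10 holds, the media are not similar, and $\mu_1$ and $\mu_2$ are linearly independent. Given the structure \eqref{eq:ship} and the signs, all 17 parameters can be estimated with error $\approx0$ under the remaining assumptions of either theorem. Moreover, for $n=3$ and $p=2$, the three model conditions hold for all quadratic $f_0,f_1,f_2$ outside a proper algebraic set of coefficients.
\end{corollary}

\begin{IEEEproof}
Inserting the values gives
\begin{align*}
P_1&=\tfrac{50}{3}\big[\epsilon_2(13\sigma^3+2\sigma^2)-80\sigma-60\epsilon_1\big],\\
P_2&=\tfrac{100}{3}\,\sigma\big[(3\epsilon_1+4\epsilon_2-3)\sigma-2\big].
\end{align*}
In the discriminant of the cubic in brackets, one term has modulus $4\cdot13\cdot80^3=26\,624\,000$. The moduli of the other four add up to $18\,700\,720$, so the roots are distinct. For the signs $(+,+)$, $(+,-)$, $(-,+)$ and $(-,-)$, the nonzero root of $P_2$ is $1/2$, $-1/2$, $-1$ and $-1/5$. There, the cubic takes the values $-97.875$, $-18.875$, $129$ and $76.024$, and it is also nonzero at the origin. Lemma~\ref{lem:ship} gives A10(i), and A10(ii) is immediate from \eqref{eq:ship}.

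If $H_2(q)=\pm H_1(Gq)$, the first two entries force $G$ to be diagonal. The third entry of $H_1(Gq)$ then contains a squared sway speed, since $a_4\neq0$, whereas that of $H_2$ does not. The media are thus not similar. The first two entries of $4\mu_1$ and $4\mu_2$ are $(a_1,-a_2)$ and $(b_1,-b_2)$. These are not proportional, because $a_2/a_1=4$ and $b_2/b_1=\pm3$.

The labels are fixed by the fact that only the water terms contain $r$. Theorem~\ref{thm:white} gives all parameters directly. Theorem~\ref{thm:main} gives $B$, the second-order coefficients and $DF(\bar\xi)$. The entries
\begin{align*}
\frac{\partial F_1}{\partial r}=c_1\bar v_r,\quad \frac{\partial F_2}{\partial r}=c_0\bar u_r+c_2\bar v_r,\quad \frac{\partial F_2}{\partial u_r}=c_0\bar r
\end{align*}
determine $(\bar u_r,\bar v_r,\bar r)$. After that, $l_1$, $l_2$ and $l_3$ follow from $\partial F_1/\partial u_r$, $\partial F_2/\partial v_r$ and $\partial F_3/\partial r$.

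Finally, by Lemma~\ref{lem:center}, the three conditions together state that certain matrices, which are polynomial in the coefficients, have their largest possible ranks. Since this is true for one model, it can only fail on a proper algebraic set.
\end{IEEEproof}

\begin{remark}
The case in Theorem~\ref{thm:main}(b) also occurs. Take $(a_1,\dots,a_4)=(1,1,1,0)$, $(b_1,b_2,b_3)=(1,4,2)$ and $(c_0,\dots,c_3)=(1,1,0,0)$. Then $P_1=\sigma^3/4+1$ and $P_2=\sigma^2/4$, so A10 holds, while the media are similar with $G=\diag(1,2)$.
\end{remark}

\section{Conclusions}
For generic planar vessels, the effects of water and air can be separated without measuring either flow, given bounded, informative data with fixed signs. White stationary flows in open loop, with a measured heading, require one additional IV fit. General flows can be handled with full actuation, white additive noise and a small probing signal. Under A10, similarity of the two quadratic force laws is then the only obstruction to finding the second-order coefficients.

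The results are asymptotic and have not been evaluated numerically. The main estimator uses fourth-order moments, and its variance can be expected to be large when the probing signal or the aerodynamic forces are small. Remaining problems are to quantify the accuracy that is lost by omitting the sensor, and to separate the media using samples on which the signs are not fixed.

\end{document}
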